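\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}

\title{\bf A Second-Order Barrier for Viscosity Annealing\\ in Multiplayer Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed policy iteration for $N$-player differential games lowers an artificial viscosity until a residual certificate falls below a tolerance $\varepsilon$. We determine what this costs on a class of smooth two-player games on the circle that are arbitrarily close to zero-sum. A nonincreasing schedule whose last iterate is certified throughout the class needs $\varepsilon^{-1/2+o(1)}$ iterations. Against worst-case training errors, it also needs a training tolerance of $\exp(-\varepsilon^{-1/2+o(1)})$. For constant, geometric and power-law schedules, the exponent $1/2$ becomes $1$. The exponent $1/2$ is sharp: an explicit concave schedule attains it, from any initialization, in every periodic game with costs quadratic in the actions and a smooth, interior, symmetric hyperbolic solution. For unconstrained actions, we give one smooth game on which no schedule stops before $\varepsilon^{-1/2+o(1)}$ exact iterations, and on which geometric annealing diverges.
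\end{abstract}

\section{Introduction}
Feedback Nash equilibria of a differential game are described by coupled Hamilton-Jacobi-Bellman (HJB) equations~\cite{BO}. Adams, Cullen and Alpcan~\cite{ACA} solve these equations by policy iteration (PI). They evaluate each policy with a physics-informed neural network and, following~\cite{Shilova}, anneal an artificial viscosity $\nu$ to zero. Their algorithm comes with a computable $\varepsilon$-Nash certificate, and it stops in finite time under the assumption that the residuals in this certificate become small. Training, however, minimizes a different residual, in which the policy is frozen. Whether the assumption holds, and after how many iterations, is therefore a question about the annealing schedule.

For a single equation, PI is Newton's method~\cite{PB,Gomes}, and it converges geometrically at fixed viscosity~\cite{KSS}. For discretized control problems and zero-sum games, Tang, Tran and Zhang~\cite{TTZ} and Guo, Tran and Zhang~\cite{GTZ} bound the squared error of the $k$th iterate by a multiple of $2^{-k}e^{C/\nu}$, without assuming a smooth solution; see~\cite{CK} for the discounted case. Such bounds call for order $1/\nu$ iterations. In nonzero-sum games PI is no longer Newton's method, because it omits the first-order effect of one player's update on the other players. On infinite horizons, instability has been shown for the best reply map~\cite{BW} and for PI in stochastic linear-quadratic games~\cite{Handwerker}. We know of no earlier lower bound that covers a whole class of annealing schedules, and of no proof that annealing accelerates multiplayer PI.

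We give lower and upper bounds with matching exponents. Let $K$ be the number of iterations, let $\delta$ bound the training residual in each of them, and put $\kappa=\min\{K,\log(1/\delta)\}$. Our results are as follows.
\begin{enumerate}
\item \textbf{A second-order barrier}: For every nonincreasing schedule, there are a smooth, nearly zero-sum game with compact action sets and a run whose last iterate has certificate and value error at least $\kappa^{-2-o(1)}$. For log-convex schedules the bound is $\kappa^{-1-o(1)}$ (Proposition~\ref{prop:lower}).
\item \textbf{A schedule that meets the barrier}: A concave schedule achieves $O(\kappa^{-2})$ in every periodic $N$-player game with costs quadratic in the actions and a smooth, interior, symmetric hyperbolic solution. This includes the games in the lower bound (Proposition~\ref{prop:upper}).
\item \textbf{Failure to stop}: On one smooth game with unconstrained actions, exact PI needs $\varepsilon^{-1/2+o(1)}$ iterations to stop under any schedule, even an adaptive one. It diverges whenever $k\nu_k\to0$ (Proposition~\ref{prop:single}).
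\end{enumerate}
By contrast, near a smooth interior solution of a zero-sum game, $O(\log\log(1/\varepsilon))$ iterations and a polynomially small $\delta$ give value error $\varepsilon$ (Proposition~\ref{prop:zs}). An arbitrarily small departure from zero-sum thus changes the iteration count doubly exponentially.

Several tools are borrowed. Polynomial inequalities are a classical source of stability barriers for explicit time stepping~\cite{JN}, and transient growth of Picard iterations is familiar from waveform relaxation~\cite{LW}. Exponentially weighted contraction estimates for PI appear in~\cite{KSS,TTZ,GTZ}. The role of hyperbolicity in nonzero-sum games is due to Bressan and Shen~\cite{BS}, and the zero-sum comparison is a Nash-Moser argument~\cite{Moser}.

\section{Problem Formulation \& Preliminaries}
Let $\T=\mathbb R/2\pi\mathbb Z$, let $s=T-t$ be the time to go, and let $\Omega=[0,T]\times\T^n$. The state obeys $\dot x=f+\sum_jg_ju_j$, and player $i$ chooses $u_i$ in a compact convex set $\mathcal U_i$. This player pays a terminal cost $\psi_i(x)$ and a running cost $r_i=u_i^\top\mathbf R_iu_i+q_i(s,x,u_{-i})$, where $\mathbf R_i$ is positive definite and $q_i$ is a polynomial of degree at most two in $u_{-i}$. All coefficients are smooth functions on $\Omega$. We write $\|\cdot\|$ for the supremum over $\Omega$ and over components, and $\nabla,\Delta$ act on $x$.

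\subsection{Coupled HJB System \& Hyperbolic Solutions}
Let $H_i(p,u)=p^\top(f+\sum_jg_ju_j)+r_i$. For costates $P=(p_1,\dots,p_N)$, let $u_i^{br}(P)$ minimize $H_i(p_i,u)$ over $u_i\in\mathcal U_i$. The minimizer does not depend on $u_{-i}$ and is Lipschitz in $P$. The HJB system is
\begin{equation}\label{eq:hjb}
\partial_sV_i=H_i(\nabla V_i,u^{br}(\nabla V)),\qquad V_i(0,\cdot)=\psi_i .
\end{equation}
A solution $V^*$ is \emph{regular} if it is smooth and its actions $u^*=u^{br}(\nabla V^*)$ lie in the interior of the action sets. Then $u_j^{br}=-\frac12\mathbf R_j^{-1}g_j^\top p_j$ near $\nabla V^*$. Hence, for any $Y$ and for $\nabla Y'$ small, we have the exact expansion
\begin{equation}\label{eq:expand}
H_i\big(\nabla(V_i^*+Y_i),u^{br}(\nabla(V^*+Y'))\big)
=\big[\partial_sV^*+b\cdot\nabla Y+\mathcal AY'+Q(\nabla Y,\nabla Y')\big]_i .
\end{equation}
Here $b=f+\sum_jg_ju_j^*$, $\mathcal A=\sum_lA^l(s,x)\partial_{x_l}$ with real $N\times N$ matrices $A^l$, and $Q$ is a quadratic form with smooth coefficients and $|Q(P,P')|\le C|P'|(|P|+|P'|)$. The entry $A^l_{ij}$ measures the effect on player $i$ of a change in the policy of player $j$.

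A regular solution is \emph{hyperbolic} if there is a smooth symmetric positive definite $\Sigma(s,x)$ such that every $\Sigma A^l$ is symmetric. First-order optimality gives $\mathcal A=0$ when $N=1$, and also in two-player zero-sum games with $V_2^*=-V_1^*$.

\subsection{A Tug-of-War with Side Payments}
The lower bounds use two players on $\T$, with $T=1$, $\mathcal U_i=[-1,1]$, $\dot x=u_1+u_2$, and
\begin{equation}\label{eq:game}
r_1=\tfrac12u_1^2-\tfrac12u_2^2+au_2+q(s,x),\qquad
r_2=\tfrac12u_2^2-\tfrac12u_1^2+au_1-q(s,x),\qquad
\psi_1=-\psi_2=\psi .
\end{equation}
Since $r_1+r_2=a(u_1+u_2)$, the constant $a$ measures the distance from a zero-sum game. For an integer $\ell\ge1$ and $0<\alpha\le\frac14$, let $\mathcal G(\ell,\alpha)$ consist of the games~\eqref{eq:game} in which $a$ and all derivatives of $q$ and $\psi$ of orders $0,\dots,\ell$ are bounded by $\alpha$. Each has the solution $V^*=(w^*,-w^*)$, where
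\begin{equation}\label{eq:transport}
\partial_sw^*=aw^*_x+q,\qquad w^*(0,\cdot)=\psi .
\end{equation}
This solution is regular because $|w_x^*|\le2\alpha\le\frac12$. It is hyperbolic with $\Sigma=I$ because $A^1=-a\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

\section{Annealed Policy Iteration}
Fix a schedule $\nu_1,\dots,\nu_K>0$. A \emph{$\delta$-run} is a sequence $V^0,\dots,V^K\in C^{1,2}(\Omega;\mathbb R^N)$ such that, for $k\ge1$, $V_i^k(0,\cdot)=\psi_i$ and the training residual
\begin{equation}\label{eq:run}
\rho_i^k=\partial_sV_i^k-\nu_k\Delta V_i^k-H_i(\nabla V_i^k,u^{br}(\nabla V^{k-1}))
\end{equation}
is bounded by $\delta$ and is $\delta$-Lipschitz in $x$. A $0$-run is called \emph{exact}. Let $L_i^k$ be the expression~\eqref{eq:run} with $V^k$ in place of $V^{k-1}$, that is, the residual under the policy that $V^k$ induces. With no terminal error, the certificate in the stopping rule of~\cite{ACA} is
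\[
\varepsilon_k=2T\max_i\big(\|L_i^k\|+\nu_k\|\Delta V_i^k\|\big).
\]

\begin{remark}
This is Algorithm~1 of~\cite{ACA} with the optimizer replaced by its accuracy $\delta$, and with two conventions that make policy evaluation well posed. The state space is periodic, so no lateral boundary data are needed. The viscous term has the parabolic sign; the sign printed in~\cite{ACA} would make each evaluation a backward heat equation.
\end{remark}

In the game~\eqref{eq:game} we start from $V^0=0$ and use training residuals of the form $(\rho^k,-\rho^k)$. Let $\sat$ be the projection onto $[-1,1]$. If $V^{k-1}=(w^{k-1},-w^{k-1})$, then $u_2=-u_1=\sat(w^{k-1}_x)$, so the drift and the quadratic costs cancel. Thus $V^k=(w^k,-w^k)$, where
\begin{equation}\label{eq:picard}
\partial_sw^k=\nu_kw^k_{xx}+a\sat(w^{k-1}_x)+q+\rho^k .
\end{equation}
We have $|\partial_sw^k-a\sat(w^k_x)-q|\le\varepsilon_k/2$, and $w_x^k=w_x^*$ at each spatial extremum of $w^k-w^*$. The maximum principle therefore gives
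\begin{equation}\label{eq:cert}
\varepsilon_k\ge2\|V^k-V^*\| .
\end{equation}

As long as $|w_x^k|\le1$ for all $k$, the recursion~\eqref{eq:picard} is linear. It acts on terminal data $e^{\ii\xi x}$ through multipliers $G_k(s)=G_k(s;a,\xi)$ with $G_0=0$ and
\[
G_k'=-\nu_k\xi^2G_k+\ii a\xi G_{k-1},\qquad G_k(0)=1\qquad(k\ge1).
\]
Let $\phi_{k,m}$ be the convolution on $[0,\infty)$ of the functions $e^{-\nu_{k-l}\xi^2s}$, $0\le l\le m$. Then
\begin{equation}\label{eq:kernel}
G_k=\sum_{m<k}(\ii a\xi)^m\phi_{k,m},\qquad
\int_0^\infty\phi_{k,m}(s)e^{-ps}\,ds=\prod_{l=0}^m\frac1{p+\nu_{k-l}\xi^2}.
\end{equation}
Write $\mu_l=\nu_{K-l}$ for the schedule read backward. For $m<K$, let $(\sigma_0,\dots,\sigma_m)$ be uniform on the probability simplex, and put $\gamma_m(\tau)=\mathbb E\exp(-\tau\sum_l\mu_l\sigma_l)$. Put $\gamma_m=0$ for $m\ge K$. Rescaling the convolution gives
\begin{equation}\label{eq:taylor}
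G_K(s)=\sum_{m\ge0}\gamma_m(s\xi^2)\frac{(\ii a\xi s)^m}{m!}.
\end{equation}
The exact multiplier of~\eqref{eq:transport} is $e^{\ii a\xi s}$. A schedule is thus a method for summing the Taylor series of a translation.

\section{Main Results}
We first prove the barrier, then construct a schedule that meets it, and finally treat zero-sum games. We use two inequalities of Bernstein~\cite[Ch.~4]{DL}. If a complex polynomial $P$ of degree at most $d$ satisfies $|P|\le B$ on $[-1,1]$, then
\begin{equation}\label{eq:bern}
|P(z)|\le B\max_\pm\big|z\pm\sqrt{z^2-1}\big|^d\le Be^{d|z|}\quad(z\in\mathbb C),\qquad
|P'(x)|\le\frac{Bd}{\sqrt{1-x^2}}\quad(|x|<1).
\end{equation}

\begin{lemma}[Coefficient Bounds]\label{lem:coef}
Let $P(z)=\sum_{j\le d}c_jz^j$ and $1\le m\le d$.
\begin{itemize}
\item[(a)] If $|P|\le B$ on $[-\alpha,\alpha]$, then $|c_m|\le B\,(ed/(\alpha m))^m$.
\item[(b)] Let $R\ge30d$ be an integer. If $|P(1/\xi)|\le B$ for all integers $\xi$ with $R\le|\xi|\le R^2$, then $m!\,|c_m|\le2B(11dR)^m$.
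\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply~\eqref{eq:bern} to $P(\alpha z)$ and use Cauchy's estimate on $|z|=m/d$.

For (b), let $\tilde P(x)=(1-x^2)^dP(x/R)$ and $\tilde B=\max_{[-1,1]}|\tilde P|$. On $[-\frac12,\frac12]$ we have $|P(x/R)|\le(4/3)^d\tilde B$. By~\eqref{eq:bern}, $|P(x/R)|\le(2+\sqrt3)^d(4/3)^d\tilde B\le5^d\tilde B$ on $[-1,1]$. So $\tilde B$ is attained at a point with $1-x^2\ge\frac15$. That point is within $1/R$ of a node $R/\xi$, and $|\tilde P'|\le9d\tilde B$ between the two. Hence $\tilde B\le B+0.3\tilde B$, and so $\tilde B\le2B$. For $|z|\le\frac14$, \eqref{eq:bern} now gives $|P(z/R)|\le2Be^{3d|z|}(1-|z|^2)^{-d}\le2Be^{4d|z|}$. Cauchy's estimate on $|z|=m/(4d)$ yields $|c_m|\le2B(4edR/m)^m$.
\end{proof}

A schedule is \emph{log-convex} if $k\mapsto\log\nu_k$ is convex. Constant, geometric and power-law schedules are log-convex, with or without a floor.

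\begin{proposition}[Second-Order Barrier]\label{prop:lower}
Fix $\ell\ge1$, $0<\alpha\le\frac14$ and $0<\eta\le1$, and let $\kappa$ be large in terms of these. Let $\nu_1\ge\dots\ge\nu_K>0$ and $\delta\ge0$, and suppose that $K\le\kappa$ or $\delta\ge e^{-\kappa}$. Then some game in $\mathcal G(\ell,\alpha)$ has a $\delta$-run from $V^0=0$ with
\[
\varepsilon_K\ge\|V^K-V^*\|>\kappa^{-2-\eta}.
\]
If the schedule is also log-convex, the same holds with $\kappa^{-1-\eta}$.
\end{proposition}

\begin{proof}
Let $E=\kappa^{-2-\eta}$, or $E=\kappa^{-1-\eta}$ in the log-convex case. By~\eqref{eq:cert}, it suffices to refute the assumption that $\|w^K-w^*\|\le E$ for every $\delta$-run~\eqref{eq:picard} of every game in the class. Each test run below satisfies $|w^k_x|\le1$ for all $k$, so the linear formulas apply to it. Let
\[
Z(\mu)=\#\{k:\nu_k\le\mu\}.
\]
Steps 1 and 2 bound $Z$ at the scales $1/\kappa$ and $E$. Steps 3 and 4 show that $Z$ must grow almost linearly between them. Fix integers $J$ and $M$ such that
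\[
(1+\eta/2)(1-2^{-J})\ge1+\eta/4,\qquad \omega:=(3\ell+3)/M\le\eta/(8J).
\]
Constants $c,C$ depend only on $\ell,\alpha,\eta$.

\emph{Step 1: $Z(c/\kappa)\le3\kappa$.} Let $m=\lceil2\kappa\rceil$, $p_0=2(m+1)$ and $\xi=\lceil4p_0/\alpha\rceil$, so that $p_0/\xi^2\ge c/\kappa$. Suppose that $Z(p_0/\xi^2)>m$. Then $K>\kappa$, and hence $\delta\ge e^{-\kappa}$. Take $a=\alpha$ and $q=\psi=0$, and let the only training error be $\rho^{K-m}=\theta e^{p_0(s-1)}\cos\xi x$. For $0\le j\le m$, the function $w^{K-m+j}(s,\cdot)$ is a sinusoid of frequency $\xi$ and amplitude
\[
\theta(\alpha\xi)^j\int_0^s\phi_{K-m+j,j}(\sigma)e^{p_0(s-\sigma-1)}\,d\sigma\le\theta\Pi_j,\qquad
\Pi_j=\frac{(\alpha\xi)^j}{\prod_{l=0}^j(p_0+\mu_{m-l}\xi^2)} .
\]
We have $\Pi_0\ge1/(2p_0)$ and $\Pi_{j+1}\ge2\Pi_j$. The choice $\theta=1/(\xi\Pi_m)$ therefore keeps all slopes at most $1$, and $\theta\xi\le2p_02^{-m}\le\delta$. After normalization, $\phi_{K,m}(\sigma)e^{-p_0\sigma}$ is the density of a sum of $m+1$ exponential variables of total mean at most $\frac12$. By Markov's inequality, at least half of its mass lies in $[0,1]$. Thus $\|w^K\|\ge1/(2\xi)>E$, although $w^*=0$. This is a contradiction.

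\emph{Step 2: $K>M$ and $\mu_M\le CE\log^M\kappa$.} Take the exact run with $q=0$ and $\psi=\alpha\cos x$. Its slopes are at most $\alpha e^\alpha<1$. At $s=1$, \eqref{eq:taylor} gives
\[
\Big|\sum_m(1-\gamma_m(1))\frac{(\ii a)^m}{m!}\Big|\le E/\alpha\qquad(|a|\le\alpha).
\]
The terms of degree above $\lceil3\log\kappa\rceil$ contribute at most $E$. Lemma~\ref{lem:coef}(a) gives $1-\gamma_M(1)\le CE\log^M\kappa<1$, so $K>M$. By concavity, $1-\gamma_M(1)\ge\mathbb E(1-e^{-\mu_M\sigma_M})\ge(1-e^{-\mu_M})/(M+1)$. The claim follows.

\emph{Step 3: the response at high frequency is polynomially bounded.} Put $p=2\lceil\kappa\log^2\kappa\rceil$, and let $\xi$ be an integer with
\begin{equation}\label{eq:range}
p\le\xi<1/(8E).
\end{equation}
Then $\xi\le\kappa^3$, and $Z_\xi:=Z(2/\xi)\le3\kappa$ by Step 1. Let $\hat G_k(a)=\int_0^\infty G_k(s)e^{-ps}ds$, which is a polynomial in $a$. We claim that
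\begin{equation}\label{eq:resp}
|\hat G_K(a)|\le\kappa^{3\ell}\qquad(|a|\le\alpha).
\end{equation}
The ratio $|a|\xi/(1+\nu_k\xi^2)$ never exceeds $\xi$, and it exceeds $\frac12$ for at most $Z_\xi$ indices. So~\eqref{eq:kernel} gives
\begin{equation}\label{eq:tail}
|a\xi|^m\int_0^\infty\phi_{k,m}(s)e^{-s}\,ds\le2^{-m}(2\xi)^{Z_\xi}.
\end{equation}
Take $\psi=0$ and $q=\theta e^{p(s-1)}\cos\xi x$. The exact linear run is $w^k=\theta\re(y_k(s)e^{\ii\xi x})$, where $y_k(s)=\int_0^sG_k(\sigma)e^{p(s-\sigma-1)}d\sigma$. By~\eqref{eq:tail},
\begin{equation}\label{eq:stat}
|y_k(s)-e^{p(s-1)}\hat G_k|\le e^{s-p}\int_s^\infty|G_k(\sigma)|e^{-\sigma}d\sigma\le2e^{1-p}(2\xi)^{3\kappa}\le1 .
\end{equation}

Next we check that no iterate is much larger than the last one. We have $\hat G_k=(1+\ii a\xi\hat G_{k-1})/(p+\nu_k\xi^2)$, and the gains $\beta_k=|a|\xi/(p+\nu_k\xi^2)$ are nondecreasing in $k$. While $\beta_k\le\frac12$, we have $|\hat G_k|\le2/p$. At most $Z_\xi$ steps remain after that. In each of them, $|\hat G_k|$ rises by at most $1/p$ if $\beta_k\le1$, and falls by at most $1/p$ if $\beta_k>1$. Hence
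\[
|\hat G_k|\le|\hat G_K|+(Z_\xi+2)/p\le|\hat G_K|+1\qquad\text{for all }k.
\]

If~\eqref{eq:resp} fails at some $a$, choose $\theta=1/(2\xi|\hat G_K(a)|)$. Then $\theta\xi^\ell\le\alpha$, so the game belongs to the class. By~\eqref{eq:stat} and the last display, all slopes are at most $1$ and $\|w^K\|\ge1/(4\xi)$. On the other hand, $\|w^*\|\le\theta\le1/(8\xi)$. The error is at least $1/(8\xi)>E$, a contradiction.

\emph{Step 4: if $\xi$ satisfies~\eqref{eq:range} and $Z(p/\xi^2)>M$, then}
\begin{equation}\label{eq:scale}
Z(p/\xi^2)\le\kappa^{\omega}\,\frac p\xi\,Z(2/\xi).
\end{equation}
Let $m=Z(p/\xi^2)-1\ge M$ and $d=\lceil Z_\xi\log_2(2\xi)\rceil\ge m$. By~\eqref{eq:tail}, the terms of $\hat G_K$ of degree above $d$ contribute at most $1$ on $[-\alpha,\alpha]$. By~\eqref{eq:kernel}, the coefficient of $a^m$ has modulus at least $\xi^m/(2p)^{m+1}$. Lemma~\ref{lem:coef}(a) and~\eqref{eq:resp} give
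\[
\frac{\xi^m}{(2p)^{m+1}}\le2\kappa^{3\ell}\Big(\frac{ed}{\alpha m}\Big)^m,
\qquad\text{and so}\qquad
m\le C\kappa^{(3\ell+2)/M}\,\frac p\xi\,Z_\xi\log\kappa .
\]
This implies~\eqref{eq:scale} for large $\kappa$.

\emph{Step 5: general schedules.} Let $X=\lceil\kappa^{(1+\eta/2)/2^J}\rceil$ and $\xi_j=\frac p2X^{2^j}$, so that $p/\xi_j^2=2/\xi_{j+1}$. The frequencies $\xi_0,\dots,\xi_{J-1}$ satisfy~\eqref{eq:range}, since $\xi_{J-1}=\kappa^{3/2+\eta/4+o(1)}$. Also $2/\xi_J=\kappa^{-2-\eta/2+o(1)}\ge\mu_M$ by Step 2, so $Z(2/\xi_j)>M$ for all $j\le J$. Applying~\eqref{eq:scale} $J$ times and then Step 1 gives
\[
M<Z(2/\xi_J)\le(2\kappa^\omega)^JX^{1-2^J}\cdot3\kappa\le3\cdot2^J\kappa^{-\eta/8},
\]
which is false for large $\kappa$.

\emph{Step 6: log-convex schedules.} Now $E=\kappa^{-1-\eta}$. The frequency $\xi=p\lceil\kappa^{\eta/4}\rceil$ satisfies~\eqref{eq:range}, and $\mu:=p/\xi^2=\kappa^{-1-\eta/2+o(1)}\ge2\mu_M$ by Step 2. Let $m=Z(\mu)>M$. If $m<K$, then $\mu_m>\mu\ge2\mu_0$, and log-convexity gives $\mu_{jm}>2^{j-1}\mu$ whenever $1\le j<K/m$. Hence $Z(2/\xi)\le Cm\log\kappa$, which also holds if $m=K$. Then~\eqref{eq:scale} gives $1\le C\kappa^{\omega-\eta/4}\log\kappa$, which is again false.
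\end{proof}

The bound concerns the last iterate, which is the one that Algorithm~1 of~\cite{ACA} returns. The hard game depends on the schedule. When $K\le\kappa$, the proof uses exact runs only.

Inequality~\eqref{eq:scale} suggests that an efficient schedule should approach zero linearly. We use the concave schedule
\begin{equation}\label{eq:ramp}
\nu_k=\frac\Lambda K\big(1-\lambda^{K-k+1}\big),\qquad\lambda=1-\frac1K,
\end{equation}
which ends at $\nu_K=\Lambda/K^2$. The same formula defines $\nu_0$. Its late steps need not be contractions. We therefore first construct one run that stays near $V^*$, and then show that it attracts all others.

\begin{lemma}[Reference Run]\label{lem:ref}
Let $V^*$ be hyperbolic and $\Lambda>0$. For all large $K$, the schedule~\eqref{eq:ramp} has an exact run $\tilde V^0,\dots,\tilde V^K$ such that $\tilde V^k-V^*$ and its first two $x$-derivatives are bounded by $C\nu_k$. The constant $C$ does not depend on $k$ or $K$.
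\end{lemma}

\begin{proof}
We replace the iteration index by a complex variable $\zeta$ in the closed unit disc, with iteration $k$ at $\zeta=\lambda^{K-k}$. The viscosity becomes $\nu(\zeta)=\frac\Lambda K(1-\lambda\zeta)$, and passing to the previous iterate becomes $(SY)(\zeta)=Y(\lambda\zeta)$. On the unit circle,
\begin{equation}\label{eq:nu}
\re\nu\ge\Lambda K^{-2},\qquad\nu=O(K^{-1}),\qquad S\nu-\nu=O(K^{-2}),
\end{equation}
and the last two bounds also hold for angular derivatives.

Fix an integer $h>(n+1)/2+2$. Let $\mathcal H$ be the subspace of the Sobolev space $H^h(\T^n\times\{|\zeta|=1\};\mathbb C^N)$ formed by the series $\sum_{j\ge0}W_j(x)\zeta^j$ with real $W_j$. Denote its norm by $|\cdot|_h$ and the $L^2$ product by $\langle\cdot,\cdot\rangle$. This subspace is closed under componentwise products. The operator $S$ multiplies $W_j$ by $\lambda^j$. It is therefore a \emph{self-adjoint} contraction that commutes with derivatives and with multiplication by functions of $(s,x)$.

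Motivated by~\eqref{eq:expand}, we solve in $\mathcal H$ the problem
\begin{equation}\label{eq:Y}
\partial_sY=\nu\Delta(V^*+Y)+b\cdot\nabla Y+\mathcal ASY+Q(\nabla Y,\nabla SY),\qquad Y(0)=0,
\end{equation}
where $Q$ is extended as a complex polynomial. The linear symmetrizable system $\partial_sU=b\cdot\nabla U+\mathcal AU+\Delta V^*$, $U(0)=0$, has a smooth solution $U(s,x)$ on $\Omega$~\cite[Ch.~16]{Taylor}. With $Y=\nu U+W$, \eqref{eq:Y} becomes
\begin{align*}
\partial_sW&=\nu\Delta W+b\cdot\nabla W+\mathcal ASW+F,\qquad W(0)=0,\\
F&=\nu^2\Delta U+(S\nu-\nu)\mathcal AU+Q\big(\nu\nabla U+\nabla W,\,(S\nu)\nabla U+\nabla SW\big).
\end{align*}
For fixed $K$, the multiplier $e^{-s\nu(\zeta)|\xi|^2}$ preserves $\mathcal H$ and gains one $x$-derivative at a cost $O(s^{-1/2})$. The usual contraction argument for semilinear parabolic equations~\cite[Ch.~15]{Taylor} gives a smooth local solution, which continues as long as $\nabla W$ stays bounded.

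We estimate $W$ on an interval on which $|W|_h\le1/K$. Recall the product inequality $|vw|_h\le C(\|v\|\,|w|_h+|v|_h\|w\|)$. Together with Sobolev embedding and~\eqref{eq:nu}, it gives
\[
|F|_h\le C\big(K^{-2}+K^{-1}|\nabla W|_h\big).
\]
Let $\mathcal E=\sum_{|\beta|\le h}\langle\Sigma\partial^\beta W,\partial^\beta W\rangle$, where derivatives are taken in $x$ and $\arg\zeta$. This energy is comparable to $|W|_h^2$. Write $v=\partial^\beta W$. One integration by parts in $x$ and~\eqref{eq:nu} give
\[
\re\langle\Sigma v,\partial^\beta(\nu\Delta W)\rangle\le-cK^{-2}|\nabla v|_0^2+CK^{-1}|W|_h|\nabla W|_h .
\]
The last term collects the terms in which a derivative falls on $\Sigma$ or $\nu$. Since $\Sigma A^l$ is symmetric and $S$ is self-adjoint,
\[
2\re\langle\Sigma v,A^l\partial_{x_l}Sv\rangle=-\langle v,\partial_{x_l}(\Sigma A^l)Sv\rangle\le C\mathcal E .
\]
The drift term, the commutators with $b$ and $A^l$, and the term containing $\partial_s\Sigma$ are also at most $C\mathcal E$. Altogether,
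\[
\mathcal E'+cK^{-2}|\nabla W|_h^2\le C\mathcal E+C\mathcal E^{1/2}\big(K^{-2}+K^{-1}|\nabla W|_h\big).
\]
Young's inequality gives $\mathcal E'\le C\mathcal E+CK^{-4}$, and so $|W|_h\le CK^{-2}$. For large $K$ this improves the assumed bound $1/K$. Hence $W$ exists and satisfies the estimate on all of $[0,T]$.

Set $\tilde V^k=V^*+Y(\cdot,\cdot,\lambda^{K-k})$, which is real. By Sobolev embedding and the maximum modulus principle, $\tilde V^k-V^*$ is $O(\nu_k+K^{-2})=O(\nu_k)$ together with two $x$-derivatives. For large $K$ the action constraints are therefore inactive, and~\eqref{eq:expand} and~\eqref{eq:Y} say that $(\tilde V^k)$ is an exact run.
\end{proof}

\begin{lemma}[Viscous Smoothing]\label{lem:smooth}
Let $\partial_sD-\nu\Delta D-b\cdot\nabla D=F$ on $\Omega$, with $D(0)=0$ and a constant $\nu>0$. Then $\|D\|\le T\|F\|$, and for $p>0$,
\[
\|e^{-ps}\nabla D\|\le C(\nu p)^{-1/2}\|e^{-ps}F\|,
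\]
where $C$ depends only on $T$ and the Lipschitz constant $L$ of $b$.
\end{lemma}

\begin{proof}
The first bound is the maximum principle. If $v$ solves the homogeneous equation from time $s_0$, then $\nu(s-s_0)e^{-2L(s-s_0)}|\nabla v|^2+\frac12v^2$ is a subsolution. Hence $|\nabla v(s)|\le C(\nu(s-s_0))^{-1/2}\sup|v(s_0)|$. Now apply Duhamel's formula.
\end{proof}

\begin{proposition}[Accelerated Annealing for $N$-Player Games]\label{prop:upper}
Let $V^*$ be a hyperbolic solution of~\eqref{eq:hjb}. There are $\Lambda,C,K_0$ such that, if $K\ge K_0$ and $\delta\le e^{-(T+2)K}$, then every $\delta$-run of the schedule~\eqref{eq:ramp}, from any $V^0$, satisfies
\[
\varepsilon_K+\|V^K-V^*\|\le CK^{-2}.
\]
For the constant schedule $\nu_k=\Lambda/K$, the same holds with $CK^{-1}$.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:ref} used only~\eqref{eq:nu}, so it also covers $\nu(\zeta)\equiv\Lambda/K$. Both schedules satisfy $\nu_k\ge\Lambda(K-k+1)/(2K^2)$ for $1\le k\le K$, and we treat them together.

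Let $D^k=V^k-\tilde V^k$. Let $u^k,\tilde u^k$ be the policies frozen at step $k$ of the two runs, and let $b^k=f+\sum_jg_ju_j^k$. Then $D^k$ solves the equation of Lemma~\ref{lem:smooth} with viscosity $\nu_k$ and source
\[
F_i^k=(b^k-b)\cdot\nabla D_i^k+H_i(\nabla\tilde V_i^k,u^k)-H_i(\nabla\tilde V_i^k,\tilde u^k)+\rho_i^k .
\]
The action sets are compact and $u^{br}$ is Lipschitz. With $\chi_k=\min\{1,\|\nabla V^{k-1}-\nabla V^*\|\}$, we get
\[
|F^k|\le C_1\big(\chi_k|\nabla D^k|+\min\{1,|\nabla D^{k-1}|\}+\delta\big).
\]
The constant $C_1$ is independent of $\Lambda$ once $K$ is so large that $\|\nabla\tilde V^k-\nabla V^*\|\le1$. Put $d_0=1$ and $d_k=\|e^{-Ks}\nabla D^k\|$ for $k\ge1$. Lemma~\ref{lem:smooth} with $p=K$ gives
\[
d_k\le\tfrac12\theta_k(\chi_kd_k+d_{k-1}+\delta),\qquad
\theta_k=\vartheta\sqrt{\frac K{K-k+1}},\qquad\vartheta=\frac{C_2}{\sqrt\Lambda},
\]
with $C_2$ independent of $\Lambda$. Fix $\Lambda$ so that $\vartheta\le e^{-2T-3}$.

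Suppose that $\theta_j\chi_j\le1$ for all $j\le k$. Then $d_j\le\theta_j(d_{j-1}+\delta)$ for these $j$. Each square root above is at least $1$, and the product of all of them is $(K^K/K!)^{1/2}\le e^{K/2}$. Therefore $d_k\le e^{K/2}(\vartheta^k+\delta)$, and so
\begin{equation}\label{eq:forget}
\|\nabla D^k\|\le2e^{-K}\qquad\text{if }k\ge K/2 .
\end{equation}
The supposition holds for all $k$ by induction. If $k\le K/2+1$, then $\theta_k\le\sqrt2\,\vartheta\le1$. For larger $k$, \eqref{eq:forget} at step $k-1$ and Lemma~\ref{lem:ref} give $\chi_k\le C/K$, while $\theta_k\le\sqrt K$.

It follows that $\|F^k\|\le Ce^{-K}$ for $k\in\{K-1,K\}$, and hence $\|D^K\|\le Ce^{-K}$. Together with Lemma~\ref{lem:ref} and~\eqref{eq:forget}, this gives
\[
\|V^K-V^*\|\le C\nu_K,\qquad\|L^K\|\le\delta+C\|\nabla V^K-\nabla V^{K-1}\|\le C\nu_K .
\]

It remains to bound $\Delta V^K$. Let $\Phi^k=(\partial_s-\nu_k\Delta)D^k$, so that $\|\Phi^k\|\le Ce^{-K}$ for $k\in\{K-1,K\}$. With $[\cdot]_\beta$ the H\"older seminorm in $x$, the heat semigroup satisfies
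\[
[\nabla e^{\tau\Delta}v]_{1/2}\le C\tau^{-3/4}\|v\|,\qquad\|\Delta e^{\tau\Delta}v\|\le C\tau^{-7/8}[v]_{1/4}.
\]
By Duhamel's formula, $[\nabla D^k]_{1/2}\le C\nu_K^{-3/4}e^{-K}\le1$ for both values of $k$. Since $\Phi_i^K=H_i(\nabla V_i^K,u^K)-H_i(\nabla\tilde V_i^K,\tilde u^K)+\rho_i^K$, we obtain $[\Phi^K]_{1/2}\le C$. Interpolation gives $[\Phi^K]_{1/4}\le Ce^{-K/2}$, and so $\|\Delta D^K\|\le C\nu_K^{-7/8}e^{-K/2}\le1$. Thus $\|\Delta V^K\|\le C$ and $\varepsilon_K\le C\nu_K$.
\end{proof}

\begin{corollary}[Sharp Exponents]
Fix $0<\alpha\le\frac14$ and a sufficiently large $\ell$. Let $\varepsilon^*(K,\delta)$ be the infimum, over nonincreasing schedules of length at most $K$, of the worst final certificate among all $\delta$-runs from $V^0=0$ of games in $\mathcal G(\ell,\alpha)$. As $\kappa=\min\{K,\log(1/\delta)\}\to\infty$,
\[
\kappa^{-2-o(1)}\le\varepsilon^*(K,\delta)\le C\kappa^{-2}.
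\]
If the schedules must also be log-convex, the bounds are $\kappa^{-1-o(1)}$ and $C\kappa^{-1}$.
\end{corollary}

\begin{proof}
The lower bounds are Proposition~\ref{prop:lower}. The constants in Proposition~\ref{prop:upper} involve only finitely many derivatives of the data, so they are uniform on $\mathcal G(\ell,\alpha)$ for large $\ell$. Apply it with $\lfloor\kappa/3\rfloor$ iterations.
\end{proof}

Additional iterations therefore cannot compensate for inexact training. The cause is the coupling $\mathcal A$, as the next result shows.

\begin{proposition}[Comparison with Two-Player Zero-Sum Games]\label{prop:zs}
Let $V^*$ be regular with $\mathcal A=0$, and let $\nu_0>0$ be small enough. Let $\nu_k=\nu_{k-1}^{5/4}$ and $\delta\le\nu_K^{3/2}$. Then every $\delta$-run with $\|\nabla V^0-\nabla V^*\|\le\nu_0$ satisfies $\|V^K-V^*\|\le C\nu_0^{(5/4)^K}$.
\end{proposition}

\begin{proof}
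Let $Y^k=V^k-V^*$, $e_0=\nu_0$ and $e_k=\|Y^k\|+\|\nabla Y^k\|$. If $e_{k-1}$ is small, then by~\eqref{eq:expand}, $Y^k$ solves the equation of Lemma~\ref{lem:smooth} with source $\nu_k\Delta V^*+Q(\nabla Y^k,\nabla Y^{k-1})+\rho^k$. The first term contributes $O(\nu_k)$ to $e_k$, by the maximum principle applied to the solution and its gradient. Lemma~\ref{lem:smooth} with $p=1$ handles the rest, so for some $C_0\ge1$,
\[
e_k\le C_0\nu_k+C_0\nu_k^{-1/2}\big(e_{k-1}e_k+e_{k-1}^2+\delta\big).
\]
If $e_{k-1}\le6C_0\nu_{k-1}=6C_0\nu_k^{4/5}$ and $\nu_0$ is small, the right side is at most $3C_0\nu_k+e_k/2$. By induction, $e_k\le6C_0\nu_k$.
\end{proof}

The warm start does not explain this difference, since $\alpha$ in Proposition~\ref{prop:lower} can be chosen to make $\|\nabla V^0-\nabla V^*\|$ as small as we like.

\section{Analytical Example}
If the actions are unconstrained, one game defeats all schedules, and the barrier applies to the stopping time itself. Take~\eqref{eq:game} with
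\begin{equation}\label{eq:single}
\mathcal U_i=\mathbb R,\qquad a=1,\qquad q=0,\qquad
\psi(x)=\sum_{\xi\ge1}c(\xi)\cos\xi x,\qquad c(\xi)=\exp(-\log^{3/2}\xi).
\end{equation}
The solution $w^*=\psi(x+s)$ is smooth. Equations~\eqref{eq:picard}--\eqref{eq:taylor} hold with $\sat$ replaced by the identity.

\begin{proposition}[Late Stopping and Divergence]\label{prop:single}
Consider the exact run of~\eqref{eq:single} from $V^0=0$, with any positive viscosities $\nu_1,\nu_2,\dots$
\begin{itemize}
\item[(a)] If $K\ge1$ and $\varepsilon_K\le\varepsilon$, then $K\ge\varepsilon^{-1/2+o(1)}$ as $\varepsilon\to0$, uniformly over schedules.
\item[(b)] If $k\nu_k\to0$, then $\varepsilon_K\ge\|V^K-V^*\|\ge e^{K/2-o(K)}$. In particular, the stopping rule is never met for small enough $\varepsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $\|w^K-w^*\|\le E$. For $\tau>0$, let $P_\tau(z)=\sum_{m<K}\gamma_m(\tau)(\ii\tau z)^m/m!$. By~\eqref{eq:taylor}, $G_K(\tau/\xi^2)=P_\tau(1/\xi)$. Taking Fourier coefficients at time $s=\tau/\xi^2$ gives
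\begin{equation}\label{eq:nodes}
|P_\tau(1/\xi)-e^{\ii\tau/\xi}|\le2E/c(|\xi|)\qquad(\xi\in\mathbb Z,\ \xi^2\ge\tau).
\end{equation}
For an integer $R\ge30K$ and $1\le m<K$, Lemma~\ref{lem:coef}(b) with $\tau=R^2$ and $d=K$ yields
\begin{equation}\label{eq:key}
\gamma_m(R^2)\Big(\frac R{11K}\Big)^m\le2+\frac{4E}{c(R^2)} .
\end{equation}

(a) By~\eqref{eq:cert} we may take $E=\varepsilon$. Let $d=\lceil\log(1/E)\rceil$ and $m=\lceil d^{3/4}\rceil$. For $|z|\le1/30$, the terms of $e^{\ii z}-P_1(z)$ of degree above $d$ contribute at most $E$. So~\eqref{eq:nodes} and Lemma~\ref{lem:coef}(b), with $30d$ in place of $R$, give
\[
1-\gamma_m(1)\le E':=\frac{6E\,(330d^2)^m}{c(900d^2)}=E^{1-o(1)} .
\]
In particular $m<K$. Let $R=\lfloor(2E')^{-1/2}\rfloor=E^{-1/2+o(1)}$. Since $1-e^{-\tau y}\le\tau(1-e^{-y})$ for $\tau\ge1$ and $y\ge0$, we have $\gamma_m(R^2)\ge\frac12$. Either $R<30K$, or~\eqref{eq:key} gives $R\le11K(12/c(R^2))^{1/m}=K\exp(O(d^{3/4}))$. In both cases $K\ge E^{-1/2+o(1)}$.

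(b) Take $E=\|w^K-w^*\|$, $R=30K$ and $m=\lfloor K/2\rfloor$ in~\eqref{eq:key}. We have $\gamma_m(R^2)\ge\exp(-R^2\max_{K/2\le k\le K}\nu_k)=e^{-o(K)}$ and $c(R^2)=e^{-o(K)}$. Since $30/11>e$, it follows that $E\ge e^{K/2-o(K)}$. By (a), no $\varepsilon_k$ vanishes, so $\inf_{k\ge1}\varepsilon_k>0$.
\end{proof}

Part (a) allows schedules that are non-monotone or chosen with knowledge of the game. Part (b) covers every geometric schedule. It shows that the residual assumption behind the stopping guarantee of~\cite{ACA} can fail for unconstrained actions, even when every policy evaluation has zero loss.

\section{Conclusions \& Future Work}
On a class of smooth, nearly zero-sum games, the best worst-case certificate that nonincreasing annealing can deliver is $\min\{K,\log(1/\delta)\}^{-2+o(1)}$. A concave schedule attains this exponent, whereas log-convex schedules attain only half of it. The lower bounds concern the certificate and the value error, not the true regret. The bound in $\delta$ is for worst-case training errors, and we do not claim that a particular optimizer produces them. It remains open whether Proposition~\ref{prop:single} holds with compact action sets, and whether the acceleration persists for solutions that are not smooth.

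\begin{thebibliography}{99}\small
\bibitem{BO} T.~Ba\c sar and G.~J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed. SIAM, 1999.
\bibitem{ACA} T.~Adams, A.~C. Cullen, and T.~Alpcan, ``Physics-informed learning for multiplayer differential games,'' \emph{IEEE Control Syst. Lett.}, vol.~10, pp.~619--624, 2026. arXiv:2611.33644.
\bibitem{Shilova} A.~Shilova, T.~Delliaux, P.~Preux, and B.~Raffin, ``Learning HJB viscosity solutions with PINNs for continuous-time reinforcement learning,'' Inria research report, 2024.
\bibitem{PB} M.~L. Puterman and S.~L. Brumelle, ``On the convergence of policy iteration in stationary dynamic programming,'' \emph{Math. Oper. Res.}, vol.~4, 1979.
\bibitem{Gomes} D.~A. Gomes, X.~Guo, Y.~Kim, H.~V. Tran, and Y.~P. Zhang, ``Newton's method and policy iterations for viscous Hamilton--Jacobi equations,'' arXiv:2611.15678, 2026.
\bibitem{KSS} B.~Kerimkulov, D.~\v Si\v ska, and \L.~Szpruch, ``Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions,'' \emph{SIAM J. Control Optim.}, vol.~58, 2020.
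\bibitem{TTZ} W.~Tang, H.~V. Tran, and Y.~P. Zhang, ``Policy iteration for the deterministic control problems -- a viscosity approach,'' arXiv:2301.00419, 2023.
\bibitem{GTZ} X.~Guo, H.~V. Tran, and Y.~P. Zhang, ``Policy iteration for nonconvex viscous Hamilton--Jacobi equations,'' arXiv:2503.02159, 2025.
\bibitem{CK} N.~Cho and Y.~Kim, ``Policy iteration for stationary discounted Hamilton--Jacobi--Bellman equations: A viscosity approach,'' arXiv:2604.10191, 2026.
\bibitem{BW} A.~Bressan and Z.~Wang, ``On the stability of the best reply map for noncooperative differential games,'' \emph{Anal. Appl.}, vol.~10, pp.~113--132, 2012.
\bibitem{Handwerker} K.~Handwerker, F.~Th\"ommes, L.~G\"unther, B.~Varga, and S.~Hohmann, ``Policy iteration for linear-quadratic stochastic differential games with state- and control-dependent noise,'' arXiv:2608.17940, 2026.
\bibitem{JN} R.~Jeltsch and O.~Nevanlinna, ``Stability of explicit time discretizations for solving initial value problems,'' \emph{Numer. Math.}, vol.~37, 1981.
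\bibitem{LW} A.~Lumsdaine and D.~Wu, ``Spectra and pseudospectra of waveform relaxation operators,'' \emph{SIAM J. Sci. Comput.}, vol.~18, 1997.
\bibitem{BS} A.~Bressan and W.~Shen, ``Small BV solutions of hyperbolic noncooperative differential games,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.
\bibitem{Moser} J.~Moser, ``A new technique for the construction of solutions of nonlinear differential equations,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~47, 1961.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{Taylor} M.~E. Taylor, \emph{Partial Differential Equations III: Nonlinear Equations}, 2nd ed. Springer, 2011.
\end{thebibliography}
\end{document}
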